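\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tikz,algorithm,algpseudocode,hyperref}
\usetikzlibrary{automata}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\Mov}{\mathit{Mov}}
\newcommand{\tp}{\mathbf{P}}
\newcommand{\sure}{\mathtt{S}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\NPinter}{\ensuremath{\mathsf{NP}\cap\mathsf{coNP}}}
\newcommand{\EXPTIME}{\ensuremath{\mathsf{EXPTIME}}}
\newcommand{\PTIME}{\ensuremath{\mathsf{PTIME}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\Flows}{Flows}

\begin{document}
\title{A Short Proof for Markov Decision Processes with Sure Parity and Multiple Sink Reachability Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
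\titlerunning{A Short Proof for Sure Parity and Multiple Sink Reachability}
\institute{}
\maketitle

\begin{abstract}
A theorem of Berthon, Katoen and Winkler concerns strategies in finite Markov decision processes that satisfy a parity objective surely and reach $n$ sets of sink states with at least given probabilities. It states that their existence is decidable in \EXPTIME\ and that exponential memory suffices. We give a short proof from linear programming and standard facts on parity games. The proof treats all threshold vectors alike and does not use Pareto frontiers. It also lowers the complexity bound to \NPinter. The same lemmas yield the two companion theorems, on strict thresholds and on lexicographic optimization.
\keywords{MDPs \and Parity \and Reachability \and Linear programming}
\end{abstract}

\section{Introduction}

\emph{Markov decision processes} (MDPs) describe a controller whose actions have random effects. A specification for such a controller may contain requirements of two kinds. A \emph{sure objective} admits no exception, not even on an execution of probability zero. A \emph{threshold objective} only bounds the probability of an event from below. Berthon, Katoen and Winkler~\cite{BKW} studied the conjunction of one sure parity objective with $n$ threshold objectives for reaching sinks. The difficult case is that of non-strict thresholds. A controller may have to give up on its targets in order to secure parity, and a tight threshold leaves no room for the resulting loss.

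\subsubsection{Running example}
In Figure~\ref{fig:ex}, a fair coin assigns a message to a cable or to a radio link. The cable always delivers it (target $F_1$). The radio may idle or try to send, and each attempt succeeds with probability $1/2$ (target $F_2$). The parity objective forbids executions with infinitely many attempts. The thresholds $(1/2,1/4)$ are met by trying once and then idling forever. The thresholds $(1/2,1/2)$ cannot be met together with sure parity: they require another attempt after every failure.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,every state/.style={minimum size=10mm}]
\node[state,accepting] (f1) at (0,0) {$F_1$};
\node[state,initial above,initial text=] (s) at (2.2,0) {$s_0$};
\node[state] (w) at (4.4,0) {\textit{wait}};
\node[state] (t) at (7,0) {\textit{send}};
\node[state,accepting] (f2) at (9.2,0) {$F_2$};
\path[->] (s) edge node[above] {$1/2$} (f1)
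 (s) edge node[above] {$1/2$} (w)
 (w) edge[loop above] node {idle} (w)
 (w) edge[bend left] node[above] {try} (t)
 (t) edge[bend left] node[below] {$1/2$} (w)
 (t) edge node[above] {$1/2$} (f2);
\end{tikzpicture}
\caption{The state \textit{send} has priority $1$, and all others have priority $0$. The targets are sinks. Only \textit{wait} offers a choice of actions.}
\label{fig:ex}
\end{figure}

\subsubsection{This paper}
We reprove the theorem on non-strict thresholds~\cite[Thm.~4]{BKW}. The original proof distinguishes points strictly below the Pareto frontier, vertices of the frontier, and its remaining points. For the last class it descends through faces of decreasing dimension, computing a frontier and a projected MDP at each step. It also invokes the solutions of multi-objective reachability~\cite{EKVY} and of sure parity with one reachability threshold~\cite{BRR}.

We replace these steps by one criterion. Allow the controller to \emph{stop} in any state from which parity can be enforced, and record how often it uses each move in expectation. These numbers satisfy linear \emph{flow} equations. The thresholds are achievable exactly if they are met by a flow whose support passes a test given by one parity game. Necessity holds because projections of polyhedra are closed. Sufficiency follows from an exchange argument, which also gives the memory bound.

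\begin{table}[t]
\caption{Bounds for finite MDPs with sink targets that are clean for parity (Definition~\ref{def:clean}). The results of~\cite{BKW} also assume that the union of the targets is almost-surely reachable from every state.}
\label{tab:res}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
\textit{Thresholds} & \textit{Bound in~\cite{BKW}} & \textit{Bound here} & \textit{Memory}\\
\midrule
non-strict & \EXPTIME & \NPinter\ (Thm.~\ref{thm:main}) & exponential\\
strict & \PTIME & \PTIME\ (Thm.~\ref{thm:strict}) & exponential\\
lexicographic & $\poly(n)$ parity games & $n$ parity games (Thm.~\ref{thm:lex}) & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Contributions}
Section~\ref{sec:main} contains the whole proof for non-strict thresholds. It uses no result of~\cite{BKW,BRR,EKVY}, and it improves \EXPTIME\ to \NPinter. The witnesses belong to the strategy model of~\cite{BKW}, in which memory updates are deterministic and read only states. Sections~\ref{sec:strict} and~\ref{sec:lex} derive the other two theorems of~\cite{BKW} from the same lemmas; see Table~\ref{tab:res}.

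\subsubsection{Related work}
The proof in~\cite{BKW} is the only earlier one that we know, and its \EXPTIME\ bound is the one used in recent work on probabilistic timed automata~\cite{Spr}. We keep two of its ideas: alternating a quantitative restriction with a qualitative pruning, and combining truncated strategies convexly to hit a vector exactly.

Sure parity with almost-sure reachability was reduced to parity-B\"uchi games by Almagor, Kupferman and Velner~\cite[Lem.~3]{AKV}; see also~\cite[Sect.~3]{BRR}. Our game is a variant of that reduction, which we prove in full. Announcing a path and replanning after a deviation is familiar from obliging games~\cite{CHL}. Further qualitative combinations are treated in~\cite{BGR,CP,DG}.

Flow equations are the usual tool for multi-objective MDPs~\cite{EKVY}, and our stop variables resemble the switching variables of~\cite{BBCFK}. The description of finite-horizon strategies by their one-step marginals goes back to Derman and Strauch~\cite{DS}. Our algorithm has the same shape as that of Fraca and Haddad for continuous Petri nets~\cite{FH}, which repeatedly prunes the largest support of a solution to a linear system.

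The exchange argument is a form of R{\aa}dstr\"om's cancellation law for convex sets~\cite{Rad}. Main and Randour~\cite{MR} use separating hyperplanes to realize payoff vectors exactly, without a sure objective. Yamauchi and Tei~\cite{YT} also offset the loss at a finite cutoff by means of Markov's inequality. Their setting is a single expected reward under a sure constraint, with deterministic finite-memory strategies in stochastic games.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and compare vectors componentwise. For a non-negative vector $x$, let $\supp x$ be the set of its non-zero coordinates and $\|x\|$ the sum of its entries.

\subsection{MDPs, Strategies, and Objectives}

An \emph{MDP} $\Gamma=(S,\Act,\tp)$ has finite sets of states and actions. Each state $s$ has a non-empty set $\Act(s)$ of enabled actions, and each $a\in\Act(s)$ has a rational distribution $\tp(s,a,\cdot)$ on $S$. The states in its support are the \emph{successors} of $(s,a)$. A \emph{sink} is a state whose only successor is itself.

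A \emph{strategy} has a countable set $Q$ of \emph{modes}, an initial mode, an update function $Q\times S\to Q$, and an output function that maps $(q,s)$ to a distribution on $\Act(s)$. Its \emph{memory} is $|Q|$. Its \emph{paths} are the state sequences all of whose finite prefixes have positive probability.

A \emph{parity objective} is a map $\rho\colon S\to\{0,1,2,\dots\}$, and $|\rho|$ is the number of priorities it takes. An infinite path satisfies $\rho$ if the largest priority occurring infinitely often is even. A strategy satisfies $\sure(\rho)$ from $s$ if all its infinite paths from $s$ satisfy $\rho$.

Throughout, we fix $\Gamma$, $\rho$, an initial state $s_0$, and sets of sinks $F_1,\dots,F_n$, which may overlap. Their joint encoding size is $|\Gamma|$. Let $\lozenge F_i$ be the event of visiting $F_i$, and put
\[
\varphi(\vect p)\;=\;\sure(\rho)\wedge\bigwedge_{i=1}^n\mathtt{Pr}_{\ge p_i}(\lozenge F_i).
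\]
A vector $\vect p\in[0,1]^n$ is \emph{achievable} if a single strategy, called a \emph{witness}, satisfies all conjuncts from $s_0$. Input thresholds are rational, with bit-size at most $D$.

\begin{definition}[Clean MDP]\label{def:clean}
$\Gamma$ is \emph{clean} if $\sure(\rho)$ can be satisfied from every state.
\end{definition}

This is the first of the two cleanness conditions in~\cite{BKW}. Of the second we retain only that targets are sinks. Any MDP can be cleaned by solving the parity game in which an opponent chooses the successors, and deleting the losing states and all actions that may lead to them. No witness uses a deleted state or action. In a clean MDP, the same game provides a memoryless deterministic strategy $\sigma_\sure$ that satisfies $\sure(\rho)$ from every state.

\subsection{Flows and Viable Sets}

We add to every state an action $\stp$ that ends the run, so $\tp(s,\stp,t)=0$ for all $t$. A \emph{stopping strategy} is a strategy that may use this action. A \emph{move} is a pair $(s,a)$ with $a\in\Act(s)\cup\{\stp\}$, and $\Mov$ is the set of moves. For $x\in\mathbb R^{\Mov}$, let
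\[
x(s)=\sum_a x(s,a),\qquad \val_i(x)=\sum_{s\in F_i}x(s,\stp).
\]
We call $\val(x)=(\val_1(x),\dots,\val_n(x))$ the \emph{value} of $x$. Let $d_0$ be the distribution concentrated on $s_0$.

\begin{definition}[Flow]
A \emph{flow} is a vector $x\in\mathbb R_{\ge0}^{\Mov}$ such that
\begin{equation}\label{eq:flow}
x(t)=d_0(t)+\sum_{(s,a)}x(s,a)\,\tp(s,a,t)\qquad\text{for all }t\in S.
\end{equation}
For $E\subseteq\Mov$, the polyhedron of flows with support contained in $E$ is $\Flows(E)$.
\end{definition}

Summing~\eqref{eq:flow} over $t$ shows that the stop entries of a flow add up to $1$. Hence its value lies in $[0,1]^n$. If a stopping strategy started in $s_0$ makes finitely many moves in expectation, then the expected numbers of uses of the moves form a flow, since both sides of~\eqref{eq:flow} count the visits to $t$. We speak of the flow and the value of that strategy.

\begin{definition}[Viable set]
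For $E\subseteq\Mov$, Eve and Adam play the following game $G(E)$. In state $s$, Eve chooses a move $(s,a)\in E$, and loses if there is none. If $a=\stp$, she wins. Otherwise she \emph{predicts} a successor of $(s,a)$, and Adam then chooses any successor as the next state. The round is a \emph{surprise} if her prediction was wrong. Eve wins an infinite play if it satisfies $\rho$ and contains infinitely many surprises.

Let $\Win(E)$ be the set of states from which Eve has a winning strategy. Let $\core(E)$ consist of the moves in $E$ whose state and successors all lie in $\Win(E)$. The set $E$ is \emph{viable} if $\core(E)=E$.
\end{definition}

Thus Eve must always respect parity, and she must eventually stop if her predictions keep coming true.

\subsection{Existing Results}

We use the following standard facts.

\begin{theorem}[Known results]\label{thm:known}
\begin{enumerate}
\item \textnormal{(Parity games~\cite{EJ,EJS,CJKLS}.)} In a finite parity game, each player has one memoryless deterministic strategy that wins from all of that player's winning positions. Deciding the winner is in \NPinter. Winning positions and strategies are computable in quasi-polynomial time.
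\item \textnormal{(Oracles~\cite{Bra}.)} $\mathsf P^{\NPinter}=\NPinter$.
\item \textnormal{(Polyhedra~\cite{Sch}.)} A linear image of a polyhedron is a polyhedron, hence closed and convex. A linear function that is bounded on a non-empty polyhedron in the non-negative orthant attains its maximum at a vertex. The vertices of a rational polyhedron have bit-size polynomial in that of its description. Rational linear programs are solvable in polynomial time.
\end{enumerate}
\end{theorem}

\section{Sure Parity and $n$ Non-Strict Reachability Thresholds}\label{sec:main}

The main result is the following strengthening of~\cite[Thm.~4]{BKW}. Items 2 and 3 extend to MDPs that are not clean: clean the MDP first, and reject if $s_0$ is deleted.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be clean, let $F_1,\dots,F_n$ be sets of sinks, and let $\vect p\in[0,1]^n$ be rational. Then:
\begin{enumerate}
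\item $\vect p$ is achievable iff some flow $x$ with viable support has $\val(x)\ge\vect p$.
\item Achievability is decidable in polynomial time with an oracle for parity games. In particular, it is in $\NPinter\subseteq\EXPTIME$.
\item If $\vect p$ is achievable, a witness with rational probabilities and memory at most $2^{\poly(|\Gamma|+nD)}$ can be constructed in exponential time.
\end{enumerate}
\end{theorem}

\begin{example}
In Figure~\ref{fig:ex}, a flow of value $(1/2,1/2)$ stops only in the targets. Its support is not viable. Indeed, if Adam always returns from \textit{send} to \textit{wait}, a play from \textit{wait} either violates $\rho$ or has finitely many surprises. Trying once and then stopping gives a flow of value $(1/2,1/4)$, and its support is viable.

Stopping outside the targets is essential here. From \textit{wait}, no strategy satisfies $\sure(\rho)$ and reaches $F_1\cup F_2$ almost surely, although each of the two is possible alone. Pruning all such states, as Algorithm~2 in the arXiv version of~\cite{BKW} does, would lose the achievable boundary point $(1/2,1/4)$.
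\end{example}

Theorem~\ref{thm:main} rests on three lemmas. Let $\eta$ be the least positive transition probability, and put $N=|S|^2$ and $K=N\eta^{-N}\le2^{\poly(|\Gamma|)}$.

\begin{lemma}[Solving the game]\label{lem:game}
For every $E\subseteq\Mov$, the set $\core(E)$ is the largest viable subset of $E$. Solving one parity game of polynomial size yields this set and a deterministic stopping strategy $\tau$ with memory $|S||\rho|$ such that:
\begin{enumerate}
\item from every state, all infinite paths of $\tau$ satisfy $\rho$;
\item from every state in $\Win(E)$, the strategy $\tau$ uses only moves in $\core(E)$ and makes at most $K$ moves in expectation.
\end{enumerate}
\end{lemma}

\begin{lemma}[From strategies to flows]\label{lem:nec}
If a strategy $\sigma$ satisfies $\sure(\rho)$ from $s_0$, then some flow $x$ with viable support has $\val_i(x)=\Pr^\sigma_{s_0}(\lozenge F_i)$ for all $i\in[n]$.
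\end{lemma}

\begin{lemma}[From flows to strategies]\label{lem:suf}
Let $\Gamma$ be clean, and let $x$ be a flow with viable support and least positive entry $\varepsilon$. Then $\val(x)$ has a witness with memory at most $2^{\poly(|\Gamma|)}/\varepsilon$. If $x$ is rational, a rational such witness is computable in time polynomial in this bound and in the bit-size of $x$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:game}}

The winning condition ignores finite prefixes, so a winning strategy never lets the play leave $\Win(E)$. It therefore uses only moves in $\core(E)$. This gives $\Win(\core(E))=\Win(E)$, so $\core(E)$ is viable. Additional moves can only help Eve, so every viable $E'\subseteq E$ satisfies $E'=\core(E')\subseteq\core(E)$.

To obtain a parity game, record the largest priority $m$ seen since the last surprise. A play from $s$ starts in position $(s,\rho(s))$. A round from $(s,m)$ in which Adam chooses $t$ leads
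\begin{itemize}
\item to $(t,\max(m,\rho(t)))$, with priority $1$, if it is not a surprise;
\item to $(t,\rho(t))$, with priority $m+2$, if it is a surprise.
\end{itemize}
With finitely many surprises, the largest recurring priority is $1$. With infinitely many, it is $2$ plus the largest recurring priority of $\rho$. After adding intermediate positions for the rounds, and a winning and a losing sink for the finite plays, we have a parity game of polynomial size. Eve wins it from $(s,m)$ iff $s\in\Win(E)$.

Fix a memoryless winning strategy for Eve. Let $\tau$ follow it in $\Win(E)$ and stop elsewhere. As its mode, $\tau$ stores the previous $m$ and the previous prediction, which together with the current state determine the current $m$. The initial mode holds the least priority and an arbitrary state. All paths of $\tau$ from $\Win(E)$ come from plays won by Eve, so it only remains to bound the number of moves.

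From any winning position, Eve stops within $N$ moves if all her predictions come true. Otherwise one of the at most $N$ positions $(s,m)$ would repeat, and Adam could win by following this cycle forever without a surprise. So after every history, $\tau$ stops within the next $N$ moves with probability at least $\eta^N$. The expected number of moves is at most $N\eta^{-N}=K$. \qed

\subsection{Proof of Lemma~\ref{lem:nec}}

Let $d_k$ be the distribution of the state after $k$ steps of $\sigma$. By compactness, a subsequence converges to a distribution $d$. Since targets are sinks, $d(F_i)=\lim_k d_k(F_i)=\Pr^\sigma_{s_0}(\lozenge F_i)$. Let $Z=\supp d$, and let $A$ be the set of moves that $\sigma$ uses with positive probability.

Let $x_k$ be the flow obtained by following $\sigma$ for $k$ steps and then stopping. Its stop entries form the vector $d_k$. Its entries on $A$ are non-decreasing in $k$ and eventually positive. Hence, for some $c>0$ and all large $k$, it lies in the polyhedron $X$ of flows that are at least $c$ on $A$ and vanish on all other non-stop moves. The projection of $X$ to the stop entries is closed, so it contains $d$. A flow $x\in X$ that projects to $d$ has the required value, and
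\[
\supp x=A\cup(Z\times\{\stp\}).
\]

To see that this set is viable, call a sequence $s_0a_0s_1\dots s_k$ a \emph{history} if it has positive probability under $\sigma$. Every history $h$ extends to a history ending in $Z$. Otherwise $d_k(Z)\le1-\Pr^\sigma_{s_0}(h)$ for all large $k$, contradicting $d(Z)=1$.

Eve wins $G(\supp x)$ from the last state of any history $h$ as follows. She picks an extension of $h$ to $Z$, plays its actions, predicts its states, and stops at its end. After a surprise, $h$ followed by the play so far is still a history, and she starts over with that history. An infinite play has infinitely many surprises, because each extension is finite. It satisfies $\rho$, because it is a suffix of a path of $\sigma$. Finally, the state and the successors of any move in $\supp x$ are last states of histories. So $\supp x$ is viable. \qed

\subsection{Proof of Lemma~\ref{lem:suf}}

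Let $E$ be viable with $\Flows(E)\ne\emptyset$, and take $\tau$ from Lemma~\ref{lem:game}. Then $s_0\in\Win(E)$, every state of $\Win(E)$ has a move in $E$, and no move in $E$ leaves $\Win(E)$. For an integer $B\ge0$, a \emph{$B$-strategy} is a stopping strategy of the following form. It draws its first $B$ moves from $E$, with probabilities that depend only on the state and the step number. If it has not stopped by then, it continues with $\tau$. Its flow lies in $\Flows(E)$. We need two simple properties.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\Gamma$ be clean and $E$ as above.
\begin{enumerate}
\item The value of a $B$-strategy has a witness with memory $B+|S||\rho|+1$.
\item For every $y\in\Flows(E)$ and $B\ge1$, there is a $B$-strategy whose flow $y^B$ satisfies $y^B(e)\le y(e)+K\|y\|/B$ for all moves $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) During the first $B$ steps, play a fixed enabled action wherever the $B$-strategy stops or prescribes nothing. Then start $\tau$, and switch permanently to $\sigma_\sure$ when $\tau$ would stop. This takes a step counter, the modes of $\tau$, and one more mode. Every path ends in an infinite path of $\tau$ or of $\sigma_\sure$, so it satisfies $\rho$. Under the same random choices, the new run agrees with the old one until the old one stops. Hence it visits $F_i$ whenever the old one stops in $F_i$.

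(2) In the first $B$ steps, choose $(s,a)$ with probability $y(s,a)/y(s)$. By~\eqref{eq:flow}, only states with $y(s)>0$ are visited. For $k\le B$, let $z_k$ count the expected uses of each move in the first $k$ steps. Then $z_k\le y$ by induction: we have $z_0=0$ and
\[
z_{k+1}(t)=d_0(t)+\sum_{(s,a)}z_k(s,a)\,\tp(s,a,t)\le y(t),
\]
and $z_{k+1}$ divides this amount among the moves at $t$ in the same proportions as $y$. A run that gets to $\tau$ has made $B$ moves, so this event has probability at most $\|z_B\|/B\le\|y\|/B$. Conditioned on it, $\tau$ adds at most $K$ moves in expectation. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:suf}]
Let $E=\supp x$. Let $L\le2^{\poly(|\Gamma|)}$ be the bound on $\|y\|$ for the vertices $y$ of $\Flows(E)$ given by Theorem~\ref{thm:known}, and put $B=\lceil KL/\varepsilon\rceil$.

The set $C$ of values of $B$-strategies is a polyhedron. Indeed, the probabilities $u_k(s,a)$ of using $(s,a)$ at step $k=0,\dots,B-1$ are non-negative, vanish outside $E$, and satisfy
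\begin{equation}\label{eq:horizon}
u_k(t)=d_k(t),\qquad d_{k+1}(t)=\sum_{(s,a)}u_k(s,a)\,\tp(s,a,t)\qquad(t\in S),
\end{equation}
where $d_k(t)$ is the probability of being in $t$ at step $k$. Conversely, every such solution comes from the $B$-strategy that chooses $(s,a)$ with probability $u_k(s,a)/u_k(s)$ whenever $u_k(s)>0$. The value is the linear expression $\sum_{k<B}\val(u_k)+\sum_s d_B(s)\,\vect r_s$, where $\vect r_s$ lists the probabilities that $\tau$, started in $s$, stops in $F_1,\dots,F_n$.

We claim that $\val(x)\in C$. If not, some $\vect w\in\mathbb R^n$ satisfies $\vect w\cdot\val(x)>\vect w\cdot\vect c$ for all $\vect c\in C$. Let $y$ be a vertex of $\Flows(E)$ at which $\vect w\cdot\val$ attains its maximum over $\Flows(E)$. By Lemma~\ref{lem:trunc}(2) and the choice of $B$, we have $y^B\le y+x$. Thus the vector
\[
y'=y+x-y^B
\]
is non-negative. It vanishes outside $E$, and it satisfies~\eqref{eq:flow} as an affine combination of flows. So $y'\in\Flows(E)$. But $\val(y^B)\in C$ gives $\vect w\cdot\val(y')>\vect w\cdot\val(y)$, contradicting the choice of $y$.

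Lemma~\ref{lem:trunc}(1) now provides the witness. To construct it, compute the vectors $\vect r_s$ from the finite Markov chain of $\tau$, and solve the linear program~\eqref{eq:horizon} with the value constrained to equal $\val(x)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Item 1 follows from Lemmas~\ref{lem:nec} and~\ref{lem:suf}. Algorithm~\ref{alg:main} tests its criterion.

\begin{algorithm}[ht]
\caption{Finding a flow with viable support and value at least $\vect p$}\label{alg:main}
\begin{algorithmic}[1]
\State $E\gets\Mov$
\While{some $x\in\Flows(E)$ has $\val(x)\ge\vect p$}
\State\label{ln:max} choose such an $x$ with the largest support
\State $E\gets\core(\supp x)$ \Comment{Lemma~\ref{lem:game}}
\State \textbf{if} $E=\supp x$ \textbf{then return} $x$
\EndWhile
\State \textbf{return} \texttt{false}
\end{algorithmic}
\end{algorithm}

For line~\ref{ln:max}, maximize $\min(1,x(e))$ over the flows in question by one linear program for each $e\in E$, and average the solutions. The support of the average contains the support of every such flow.

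A returned flow clearly meets the criterion. Conversely, suppose that $x^*$ meets it. Then $\supp x^*\subseteq E$ is an invariant: it implies $\supp x^*\subseteq\supp x$, and hence $\supp x^*\subseteq\core(\supp x)$ by Lemma~\ref{lem:game}. So the algorithm does not return \texttt{false}. Every iteration that does not return shrinks $E$, and $\Flows(\emptyset)=\emptyset$. Hence there are at most $|\Mov|$ iterations, each with one parity game. With Theorem~\ref{thm:known}, this proves item~2.

Only the set $E$ passes from one iteration to the next, so the returned flow has bit-size $\poly(|\Gamma|+nD)$. Its least positive entry is therefore at least $2^{-\poly(|\Gamma|+nD)}$, and Lemma~\ref{lem:suf} gives item~3. \qed

\section{Sure Parity and $n$ Strict Reachability Thresholds}\label{sec:strict}

We next recover~\cite[Thm.~2]{BKW}. Here truncation suffices, without the exchange argument.

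\begin{theorem}\label{thm:strict}
Let $\Gamma$ be clean and let $F_1,\dots,F_n$ be sets of sinks. Deciding whether some strategy satisfies $\sure(\rho)\wedge\bigwedge_i\mathtt{Pr}_{>p_i}(\lozenge F_i)$ from $s_0$ is in \PTIME. If so, such a strategy with memory at most $2^{\poly(|\Gamma|+nD)}$ can be constructed.
\end{theorem}

\begin{proof}
The stop entries of any flow add up to $1$. Summing Lemma~\ref{lem:trunc}(2) over the stop moves outside $F_i$ therefore gives
\begin{equation}\label{eq:loss}
\val_i(y^B)\ge\val_i(y)-|S|K\|y\|/B.
\end{equation}
Use linear programming to maximize $\gamma$ over all flows $y$ with $\val_i(y)\ge p_i+\gamma$ for all $i$. If the required strategy exists, then $\gamma>0$ by Lemma~\ref{lem:nec}. Conversely, let $\gamma>0$. The set $\Mov$ is viable, as Eve can stop at once. Apply Lemma~\ref{lem:trunc} to it, with an optimal $y$ and the least integer $B>|S|K\|y\|/\gamma$. By~\eqref{eq:loss}, the resulting strategy exceeds all thresholds. Since $y$ and $\gamma$ have polynomial bit-size, $B\le2^{\poly(|\Gamma|+nD)}$. \qed
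\end{proof}

\section{Sure Parity and Lexicographic Reachability}\label{sec:lex}

Finally we recover~\cite[Thm.~3]{BKW}. The \emph{lexicographic order} compares two vectors by the first coordinate in which they differ.

\begin{theorem}\label{thm:lex}
Let $\Gamma$ be clean and let $F_1,\dots,F_n$ be sets of sinks. Whether the achievable vectors have a lexicographic maximum is decidable in polynomial time, apart from solving at most $n$ parity games of polynomial size. If the maximum exists, a witness for it with memory $|S||\rho|+1\le2|\Gamma||\rho|$ can be constructed.
\end{theorem}

\begin{proof}
Start with $E_0=\Mov$. At stage $i\in[n]$, let $p_i$ be the maximum of $\val_i$ on $\Flows(E_{i-1})$. Let $x$ be a maximizer with the largest support, and put $E_i=\core(\supp x)$. Answer ``no'' if $\Flows(E_i)=\emptyset$. The following hold by induction on $i$.
\begin{itemize}
\item[(a)] Every $y\in\Flows(E_i)$ has $\val_j(y)=p_j$ for all $j\le i$.
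\item[(b)] $\Flows(E_i)$ contains every flow $y$ with viable support and $\val_j(y)\ge p_j$ for all $j\le i$.
\end{itemize}
For (a), both $y$ and $x+\lambda(x-y)$ lie in $\Flows(E_{i-1})$ for small $\lambda>0$, which forces $\val_i(y)=p_i$. For (b), the flow $y$ is a maximizer at stage $i$, so its support is a viable subset of $\supp x$.

Consider the achievable vectors that begin with $p_1,\dots,p_{i-1}$. Their $i$-th entries are at most $p_i$, by Lemma~\ref{lem:nec} and (b). These entries come arbitrarily close to $p_i$, by (a) and~\eqref{eq:loss} for the flows $x^B$ that Lemma~\ref{lem:trunc} gives in $E_{i-1}$. Inductively, a lexicographic maximum must therefore begin with $p_1,\dots,p_i$. If it exists, then $\Flows(E_i)\ne\emptyset$ by Lemma~\ref{lem:nec} and (b), so a negative answer is correct.

If all stages succeed, the $0$-strategy $\tau$ for $E_n$ has value $\vect p=(p_1,\dots,p_n)$ by (a). Lemma~\ref{lem:trunc}(1) turns it into a witness with the stated memory. By the upper bounds just proved, $\vect p$ is the maximum. \qed
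\end{proof}

\section{Conclusion and Future Work}

For sink targets in a clean MDP, the thresholds constrain the value of a flow, while sure parity constrains only its support. This separation gives a short proof of the results of~\cite{BKW} and reduces the case of non-strict thresholds to parity games in polynomial time. It is natural to ask whether a similar criterion covers sure parity with several \emph{parity} thresholds, a problem raised in~\cite{BKW}. Stopping would then have to stand for remaining in a suitable end component, where infinite memory can be necessary~\cite{BRR}.

\begin{thebibliography}{99}
\bibitem{AKV} Almagor, S., Kupferman, O., Velner, Y.: Minimizing expected cost under hard Boolean constraints, with applications to quantitative synthesis. In: CONCUR (2016). Cited after arXiv:1604.07064
\bibitem{BGR} Berthon, R., Guha, S., Raskin, J.-F.: Mixing probabilistic and non-probabilistic objectives in Markov decision processes. In: LICS (2020)
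\bibitem{BKW} Berthon, R., Katoen, J.-P., Winkler, T.: Markov decision processes with sure parity and multiple reachability objectives. In: Reachability Problems (2024). Cited after arXiv:2408.01212
\bibitem{BRR} Berthon, R., Randour, M., Raskin, J.-F.: Threshold constraints with guarantees for parity objectives in Markov decision processes. In: ICALP (2017). Cited after arXiv:1702.05472
\bibitem{Bra} Brassard, G.: A note on the complexity of cryptography. IEEE Trans. Inf. Theory 25(2) (1979)
\bibitem{BBCFK} Br\'azdil, T., Bro\v{z}ek, V., Chatterjee, K., Forejt, V., Ku\v{c}era, A.: Markov decision processes with multiple long-run average objectives. Log. Methods Comput. Sci. 10(1) (2014)
\bibitem{CJKLS} Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F.: Deciding parity games in quasipolynomial time. In: STOC (2017)
\bibitem{CHL} Chatterjee, K., Horn, F., L\"oding, C.: Obliging games. In: CONCUR (2010)
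\bibitem{CP} Chatterjee, K., Piterman, N.: Combinations of qualitative winning for stochastic parity games. In: CONCUR (2019)
\bibitem{DS} Derman, C., Strauch, R.E.: A note on memoryless rules for controlling sequential control processes. Ann. Math. Statist. 37 (1966)
\bibitem{DG} Doyen, L., Guha, S.: Algorithm and strategy construction for sure-almost-sure stochastic parity games. arXiv:2601.03381 (2026)
\bibitem{EJ} Emerson, E.A., Jutla, C.S.: Tree automata, mu-calculus and determinacy. In: FOCS (1991)
\bibitem{EJS} Emerson, E.A., Jutla, C.S., Sistla, A.P.: On model checking for the $\mu$-calculus and its fragments. Theor. Comput. Sci. 258 (2001)
\bibitem{EKVY} Etessami, K., Kwiatkowska, M., Vardi, M.Y., Yannakakis, M.: Multi-objective model checking of Markov decision processes. Log. Methods Comput. Sci. 4(4) (2008)
\bibitem{FH} Fraca, E., Haddad, S.: Complexity analysis of continuous Petri nets. Fundam. Inform. 137(1) (2015)
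\bibitem{MR} Main, J.C.A., Randour, M.: Mixing any cocktail with limited ingredients: On the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies. arXiv:2502.18296 (2025)
\bibitem{Rad} R{\aa}dstr\"om, H.: An embedding theorem for spaces of convex sets. Proc. Amer. Math. Soc. 3 (1952)
\bibitem{Sch} Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
\bibitem{Spr} Sproston, J.: Probabilistic timed automata with multiple sure and threshold objectives. arXiv:2611.29365 (2026)
\bibitem{YT} Yamauchi, T., Tei, K.: Attaining optimal values under sure constraints. arXiv:2611.09244 (2026)
\end{thebibliography}
\end{document}
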